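# Integer Cone Optimization over Unbounded Polyhedra and the Cost of Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansen, Ohnesorge and Schumacher solve integer cone optimization with convex costs, over $\tau$ polytopes with $d$ integer and $k$ continuous coordinates, in time $2^{\tau\log(\tau+1)2^{O(d)}}|I|^{O(1)}$. We strengthen their theorem in three ways.

First, the polytopes may be arbitrary rational polyhedra, although optimal generators can then need $2^{\Omega(\tau)}$ bits. Second, the deterministic running time drops to $2^{O(\tau 2^d d\log(d+1))}|I|^{O(1)}$, and the output uses at most $2^d$ generators per type, which is optimal. Third, the double exponential in $d$ is needed only at very high precision. If $d+k+2$ generator copies per type may miss their polyhedron by $\varepsilon$, then time $(1/\varepsilon)^{\tau\,\mathrm{poly}(d+k)}|I|^{O(1)}$ suffices, with exact aggregate constraints and cost at most the optimum. This also gives an exact single-exponential feasibility test for instances that are not close to the feasibility threshold.

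**Keywords.** Integer cones, fixed-parameter tractability, convex optimization, resource augmentation.

## 1 Introduction

High-multiplicity packing and scheduling problems ask for a multiset of lattice points of a polytope whose sum meets given constraints. Eisenbrand and Shmonin [ES06] showed that $2^d$ distinct points suffice in dimension $d$. Goemans and Rothvoss [GR20] gave a polynomial algorithm for fixed $d$, and Koana and Kumabe [KK26] proved that bin packing is fixed-parameter tractable in $d$. Jansen, Ohnesorge and Schumacher [JOS26] extended this to the following problem.

For each *type* $t\in[\tau]$ we are given a rational polyhedron $P^{(t)}\subseteq\mathbb R^{d+k}$. Its *generators* are the points $p=(x,u)$ of $S^{(t)}=P^{(t)}\cap(\mathbb Z^d\times\mathbb R^k)$. Such a generator costs $f^{(t)}(p)=f^{(t)}(x)$, where $f^{(t)}$ is a densely encoded rational polynomial in $x$. We seek finitely supported multiplicities $\lambda^{(t)}_p\in\mathbb Z_{\ge0}$ solving

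$$
\min\ \sum_{t,p}\lambda^{(t)}_p f^{(t)}(p)
\qquad\text{s.t.}\qquad
\sum_t W^{(t)}\sum_p\lambda^{(t)}_p\,(p,1)\le c. \tag{♣}
$$

The integer system $(W,c)$ collects all constraints on the typewise aggregates and counts. It is the pair $Q,\mathcal A$ of [JOS26]. We write $|I|$ for the input length.

Let $P^{(t)}_x$ be the projection of $P^{(t)}$ to the $x$-coordinates. If it is bounded, we assume that $f^{(t)}$ is convex on it. Otherwise we assume that $f^{(t)}$ is convex on $\mathbb R^d$.

The main theorem of [JOS26] solves (♣) when every $P^{(t)}$ is bounded. The exponent in their analysis is $O(\tau2^dd(d+\log\tau))$. Substituting Luo's recent single-exponential integer programming algorithm [Luo26] lowers it to $O(\tau2^dd^2)$. Our first result covers more instances and is faster than both.

**Theorem 1.** *For arbitrary rational polyhedra, (♣) can be solved deterministically in time*

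$$2^{O(\tau\,2^d\,d\log(d+1))}\cdot|I|^{O(1)}.$$

*The algorithm reports infeasibility or unboundedness below, or returns an optimal solution with at most $2^d$ distinct rational generators per type.*

The bound $2^d$ is attained. Let $u$ range over the probability vectors on $\{0,1\}^d$, let $x$ be the mean of $u$, and require the $u$-aggregate to be the all-ones vector.

Unbounded polyhedra are easy for feasibility, since all recession directions can be loaded onto one generator. This device is standard for semilinear sets [PK08]. With convex costs it fails, and solutions of polynomial size need not exist.

**Remark 2 (Size of optimal generators).** Let $d=1$, $k=0$ and $P^{(t)}=\mathbb R_{\ge0}$. Let $f^{(t)}(x)=x^2$ for $t<\tau$ and $f^{(\tau)}(x)=x^2-8x$. Require exactly one generator of type 1, and bound the count of type $t+1$ by the aggregate of type $t$. The best net gain $G_t$ from one generator of type $t$ satisfies $G_\tau=16$ and $G_t=\max_x(G_{t+1}x-x^2)=G_{t+1}^2/4$. Hence every optimal solution contains the generator $2^{2^{\tau-1}+1}$.

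Under the Exponential Time Hypothesis (ETH), exact algorithms need time double exponential in $d$ [KLM+24]. For bin packing, one extra bin makes the support linear [JOP26]. The same paper points out that an extra generator does not help for general integer cones. Our second result gives a relaxation that does help.

Let $\bar k\le k$ be the largest rank, over all $t$, of the $u$-columns of $W^{(t)}$, and put $D=d+\bar k+2$. An *$\varepsilon$-solution* may contain, besides ordinary generators, at most $D$ *exceptional copies* per type. An exceptional copy is a single point $(x,u)\in\mathbb Z^d\times\mathbb R^k$ together with a witness $\tilde x$ such that

$$(\tilde x,u)\in P^{(t)},\qquad \|x-\tilde x\|_\infty\le\varepsilon .$$

It contributes $(x,u,1)$ to the aggregate and is charged $f^{(t)}(\tilde x)$. The constraints of (♣) must hold exactly.

**Theorem 3.** *For every $\varepsilon\in(0,1/2]$, a deterministic algorithm with running time*

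$$(D/\varepsilon)^{O(\tau\,d^2D\log(d+1))}\cdot|I|^{O(1)}$$

*either correctly reports that (♣) is infeasible or returns an $\varepsilon$-solution. If (♣) has an optimal solution, the returned cost is at most the optimum.*

This has an exact consequence. Let $I_\delta$ be obtained by replacing each inequality $\langle a,x\rangle+\langle b,u\rangle\le\beta$ of each $P^{(t)}$ with $\langle a,x\rangle+\langle b,u\rangle\le\beta+\delta\|a\|_1$. The *margin* $\mu$ of $I$ is the supremum of all $\delta\in[0,1/2]$ for which $I_{-\delta}$ and $I_\delta$ are both feasible or both infeasible.

**Corollary 4.** *If $\mu>0$, feasibility of (♣) can be decided exactly, and a solution constructed, in time $(D/\mu)^{O(\tau d^2D\log(d+1))}|I|^{O(1)}$. The algorithm does not need to know $\mu$.*

Little room is left in either theorem.

**Proposition 5.** *Assume ETH and fix $\alpha<1$.*

1. *Problem (♣) cannot be solved in time $2^{o(\tau2^d)}|I|^{O(1)}$, even for $k=0$.*
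2. *The guarantee of Theorem 3 cannot be achieved in time $2^{d^{O(1)}((\bar k+1)\log(1/\varepsilon))^{\alpha}}|I|^{O(1)}$ for $\tau=1$. This holds already for $k=0$, and it also holds for $\varepsilon=2^{-O(d)}$.*

We do not close the remaining factor $d\log d$ in the exact exponent.

| Result | Generator sets | Exponent of the running time | Support per type |
|---|---|---|---|
| [JOS26] | polytopes | $O(\tau2^d d(d+\log\tau))$ | $2^{2d+1}$ |
| [JOS26] with [Luo26] | polytopes | $O(\tau2^dd^2)$ | $2^{2d+1}$ |
| Theorem 1 | polyhedra | $O(\tau2^dd\log d)$ | $2^d$ |
| Theorem 3 ($\varepsilon$-solutions) | polyhedra | $O(\tau d^2D\log d\,\log(D/\varepsilon))$ | not bounded here |

### 1.1 Algorithmic Ideas

We keep the outline of [KK26, JOS26]: guess the residue classes in use, find an integral aggregate for each class, and split the aggregates into generators. We add three ingredients.

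**A polynomial modulus.** The modulus in [JOS26] is $2^d$. For pure lattice polytopes a modulus of order $d$ suffices, by the integer decomposition property of dilates [BGT97]. That argument does not preserve continuous coordinates. We use the flatness theorem to show that $O(d^3)$ suffices in general.

**Exact repair by Dirichlet approximation.** Whole classes of equal generators can be deleted or replicated while changing the sum only slightly. This exchange, with a maximum-determinant basis and fractional parts, is the one used for bin packing in [JOP26]. Related approximation bounds for semigroups appear in [KOW24]. The new step cancels the error exactly in an arbitrary polyhedron. We slide a few generator copies toward one another, by amounts chosen so that they end close to lattice points.

**A bound on optimal generators.** Farkas' lemma orders the types so that the count of each is controlled by the types before it, up to a remaining group that has a small dual certificate. Convex polynomials grow at least quadratically outside their directions of linearity [SSW25]. Together these facts give a recurrence that squares once per type, as in Remark 2.

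### 1.2 An Application: High-Multiplicity Makespan

Consider $d$ job types and $\tau$ types of unrelated machines, with all multiplicities in binary. Theorem 3 yields a schedule of makespan at most $\mathrm{OPT}+\varepsilon p_{\max}$ in time

$$(2d/\varepsilon)^{O(\tau d^3\log(d+1))}|I|^{O(1)}.$$

All but $d+2$ machines of each type finish by time $\mathrm{OPT}$. Details are in Appendix A. See [BCC+25] for other forms of resource augmentation in integer programming.

## 2 Preliminaries

Let $q$ be a common denominator of the cost coefficients, so that every solution has cost in $q^{-1}\mathbb Z$.

We use the standard size bounds for rational polyhedra [Sch86]. In particular, a feasible rational mixed-integer linear program (MILP) has a solution of polynomial encoding length, and an optimal one if it is bounded [CCZ14, Section 4.8]. We also use the equivalence of optimization and separation, and its constructive Carathéodory theorem [GLS88, Theorems 6.4.9 and 6.5.11].

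**Lemma 6 (Support Bounds).**

1. [JOS26, Lemma 7] *Every solution of (♣) can be replaced by one with the same typewise aggregates and counts, no larger cost, and at most $2^d$ distinct generators per type.*
2. [ES06] *If $X\subseteq\mathbb Z^n\cap[-L,L]^n$, then every nonnegative integer combination of $X$ equals one that uses at most $2n\log_2(4nL)$ elements.*

Part 1 is stated there for bounded convex sets. It applies here after intersecting with a box that contains the solution.

**Lemma 7 (Pricing [JOS26, Section B.1]).** *Let $P$ be a rational polytope, and let $f$ be a rational polynomial that is convex on $P_x$. The sum of $f$ and a linear function can be minimized over $P\cap((r+\omega\mathbb Z^d)\times\mathbb R^k)$ in time $2^{O(d^2\log(d+1))}$ times a polynomial in the input length.*

The cited statement has $\omega=2^d$. An affine substitution in $x$ gives any modulus $\omega$.

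Luo [Luo26, Theorem 1.1] solves an explicit MILP with $n$ integer variables and length $L$ deterministically in $2^{O(n)}L^{O(1)}$ bit operations. We need the following oracle form. His Appendix E treats oracles as well. In Appendix B.1 we derive our version from his explicit theorem, which keeps the bound in the bit model.

**Lemma 8 (Integer Feasibility).** *Let $K\subseteq[-R,R]^n$. Suppose that an oracle, given an integer point $z$ of this box, either confirms $z\in K$ or returns an integer vector $a$ with $\|a\|_\infty\le R$ and $\langle a,y\rangle<\langle a,z\rangle$ for all $y\in K$. Then we can find a point of $K\cap\mathbb Z^n$, or decide that none exists, with $2^{O(n)}(1+\log R)^{O(1)}$ bit operations and oracle calls.*

**Lemma 9 (Growth [SSW25, Theorem 1.3]).** *For a rational polynomial $f$ that is convex on $\mathbb R^d$, there are an integer matrix $U$, a rational vector $\ell$ and an integer $C\geq1$, all of encoding length polynomial in that of $f$, such that*

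$$f(x)\ge \|Ux\|_1^2/C-C+\langle\ell,x\rangle,\qquad f(x+z)=f(x)+\langle\ell,z\rangle\ \text{ whenever }Uz=0.$$

Finally, the flatness theorem [KL88] provides an absolute integer constant $c_0$ with the following property. Every nonempty compact convex subset of $\mathbb R^j$ without integer points has width at most $c_0j^2$ in some nonzero integer direction. We fix the modulus $\omega=4c_0d^3$.

## 3 The Algorithm

Let $I_M$ be the instance in which generators are confined to $[-M,M]^{d+k}$ and the total count is at most $M$. Sections 3.1–3.3 solve $I_M$, and "polynomial" there means polynomial in $|I|+\log M$. Section 3.4 chooses $M$.

Compute $F$ with $|f^{(t)}|\le F$ on the box. Let $E^{(t)}$ be the convex hull of all $(x,u,\varphi)$ such that $(x,u)$ is a type-$t$ generator of $I_M$ and $f^{(t)}(x)\le\varphi\le F$. Define $E^{(t)}_r$ in the same way, using only $x\equiv r\pmod\omega$.

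These sets are polytopes whose vertices have polynomial encoding length. Lemma 7 minimizes linear functions over them: take $\varphi=f^{(t)}(x)$ if the coefficient of $\varphi$ is nonnegative, and $\varphi=F$ otherwise. By convexity, $\varphi\ge f^{(t)}(x)$ holds throughout $E^{(t)}$.

### 3.1 Reconstructing Generators from a Given Aggregate

**Lemma 10 (Extracting a Unit).** *Let $x_1,\dots,x_m\in r+\omega\mathbb Z^d$ carry weights $\theta_j\ge0$ of total at least 2. Then there are weights $0\le\phi_j\le\theta_j$ with $\sum_j\phi_j=1$ and $\sum_j\phi_jx_j\in\mathbb Z^d$.*

*Proof.* We show by induction on $i\le d$ that total weight $n=\frac32+\frac i{2d}$ suffices when the points lie in an $i$-dimensional rational affine subspace. Larger weights can be scaled down. The case $i=0$ is clear.

For $i\ge1$, identify the integer points of the subspace with $\mathbb Z^i$, with one of the given points as origin. All given points then lie in $\omega\mathbb Z^i$. Let $Z$ be the polytope of all sums $\sum_j\phi_jx_j$ with $0\le\phi\le\theta$ and $\sum_j\phi_j=1$. If $Z$ contains an integer point, we are done. Otherwise it has width at most $c_0d^2=\omega/(4d)$ in a nonzero integer direction $a$.

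Choose a weighted median of the values $\langle a,x_j\rangle$. Let $\alpha^+$ and $\alpha^-$ be the total weights strictly above and strictly below it. Consider the top $n-1$ units of weight and the bottom $n-1$ units. Since $n-1\le n/2$, the former lie at or above the median and the latter at or below it. Their complements have total weight 1 and so give two points of $Z$. Distinct values differ by at least $\omega$, hence

$$\frac{\omega}{4d}\ \ge\ \omega\min\{n-1,\alpha^+\}+\omega\min\{n-1,\alpha^-\}.$$

As $n-1\ge\frac12$, we get $\alpha^++\alpha^-\le\frac1{4d}$. The median hyperplane therefore carries weight at least $\frac32+\frac{i-1}{2d}$, and induction applies. ∎

**Lemma 11 (Reconstruction).** *Let $(z,w,\varphi)\in nE^{(t)}_r$ be rational, with $z\in\mathbb Z^d$ and $n\in\mathbb Z_{\ge1}$. We can compute $n$ generators of $I_M$, listed with multiplicities, with sum $(z,w)$ and cost at most $\varphi$. The time is $2^{O(d^2\log(d+1))}$ times a polynomial in the input and query length.*

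*Proof.* Write $(z,w,\varphi)$ as a nonnegative combination, of total weight $n$, of at most $d+k+2$ vertices of $E^{(t)}_r$. Keep each vertex with the integer part of its weight. The fractional parts $\theta_j$ have an integer total $n'\le d+k+1$, and $\sum_j\theta_jx_j$ is integral.

We split $\theta$ into $n'$ parts of total weight 1 whose $x$-means are integral. In step $i$, solve an MILP whose continuous variables are the first $i$ parts and whose $d$ integer variables are the $i$-th mean. The earlier means are fixed, and the parts must sum to at most $\theta$.

This MILP is feasible. If the weight left by step $i-1$ is at least 2, apply Lemma 10 to it. If it equals 1, its mean is already integral. Only the bounded integer means pass from one step to the next, so encoding lengths stay polynomial.

The $(x,u)$-mean of each part is a generator. By convexity, its cost is at most the $\varphi$-mean of that part. ∎

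### 3.2 Bounding the Support at a Given Precision

**Lemma 12 (Sparsification).** *Let $a_j=(x_j,b_j,1)\in\mathbb R^D$ with $x_j\in\mathbb Z^d$, and let $n_j\in\mathbb Z_{\ge1}$, for $j\le m\le2^d$. For every $\varepsilon\in(0,1/2]$ we can write*

$$\sum_{j}n_ja_j=\sum_jn_j'a_j+\sum_{i=1}^{e}a_i',\qquad n'_j\in\mathbb Z_{\ge0},\quad e\le D,$$

*where at most $s_\varepsilon=O(dD\log(D/\varepsilon))$ of the $n'_j$ are nonzero. Each $a_i'$ has an integral first block. It arises from a convex combination of the $a_j$ by moving only that block, by at most $\varepsilon$ in the maximum norm.*

*Proof.* Put $G=\lceil D/\varepsilon\rceil$, $\theta=1/(2DG^d)$ and $L=2^d/\theta$.

*Removing generators.* Renumber so that $n_1a_1,\dots,n_ea_e$ is a basis of maximum volume for the span of all $n_ja_j$. By Cramer's rule, for $j>e$,

$$n_ja_j=\sum_{i\le e}c_{ji}\,n_ia_i,\qquad |c_{ji}|\le1.$$

Write $\{\cdot\}$ for the fractional part and define

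$$g_j=\Bigl(1,\ (\lfloor Lc_{ji}\rfloor)_{i\le e},\ (\lfloor L\{c_{ji}n_i\}\rfloor)_{i\le e}\Bigr)\in\mathbb Z^{2e+1}.$$

Lemma 6(2) gives integers $\kappa_j\ge0$ with $\sum_{j>e}\kappa_jg_j=\sum_{j>e}g_j$. At most $O(D\log(DL))=O(dD\log(D/\varepsilon))$ of them are nonzero.

The first coordinate gives $\sum_j\kappa_j=m-e$. Removing the floors therefore changes each coordinate of $\sum_j(1-\kappa_j)g_j=0$ by at most $m\le\theta L$. Consequently

$$\beta_i:=n_i\sum_{j>e}(1-\kappa_j)c_{ji}$$

satisfies $|\beta_i|\le\theta n_i$, and $\beta_i=z_i+\alpha_i$ with $z_i\in\mathbb Z$ and $|\alpha_i|\le\theta$. We obtain

$$\sum_jn_ja_j=\sum_{j>e}\kappa_jn_ja_j+\sum_{i\le e}(n_i+z_i)a_i+\Delta,\qquad \Delta=\sum_{i\le e}\alpha_ia_i .$$

Here $n_i+z_i\ge n_i-\theta n_i-\theta>0$, so $n_i+z_i\ge1$. The identity shows that the first block $\Delta_x$ and the last coordinate of $\Delta$ are integral. The latter is $\sum_i\alpha_i$, which has absolute value below 1 and hence vanishes. Thus $\Delta=\sum_{i=2}^e\alpha_i(a_i-a_1)$.

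*Cancelling the error.* For $2\le i\le e$, apply Dirichlet's simultaneous approximation theorem to $\theta(x_i-x_1)$. It gives $\theta_i\in\{\theta,2\theta,\dots,G^d\theta\}$ and $v_i\in\mathbb Z^d$ with

$$\|\theta_i(x_i-x_1)-v_i\|_\infty\le1/G.$$

Since $0\le\theta_i+\alpha_i\le1/D$, the vectors

$$\tilde a_i=a_i-\theta_i(a_i-a_1)\quad(2\le i\le e),\qquad \tilde a_1=a_1+\sum_{i=2}^e(\theta_i+\alpha_i)(a_i-a_1)$$

are convex combinations of the $a_j$. They sum to $\sum_{i\le e}a_i+\Delta$.

Obtain $a_i'$ from $\tilde a_i$ by replacing the first block with $x_i-v_i$ for $i\ge2$, and with $x_1+\Delta_x+\sum_{i\ge2}v_i$ for $i=1$. These blocks are integral, their sum is unchanged, and each moves by at most $D/G\le\varepsilon$. Finally set $n_i'=n_i+z_i-1$ for $i\le e$ and $n_j'=\kappa_jn_j$ for $j>e$. ∎

### 3.3 Combining Aggregates Across Types and Residues

We use one formulation in two modes:

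- The *exact mode* has $s=2^d$ and no exceptional copies.
- The *relaxed mode* has $s=\max\{s_\varepsilon,D\}$ and up to $D$ exceptional copies per type. We round $\varepsilon$ down to a power of two.

**Proposition 13.** *In time $2^{O(\tau sd\log(d+1))}(|I|+\log M)^{O(1)}$ we can either certify that $I_M$ is infeasible or return a solution of cost at most $\mathrm{OPT}(I_M)$. In the exact mode it is a solution of $I_M$. In the relaxed mode it is an $\varepsilon$-solution.*

*Proof.* Fix a budget $\gamma$. For each type, guess at most $s$ nonempty residue classes modulo $\omega$ and the number of exceptional copies. There are $2^{O(\tau sd\log(d+1))}$ guesses. For each guess, introduce the following variables.

- Each chosen class has a vector $(z,w,\varphi,n)\in\operatorname{conv}\bigl(\{0\}\cup M\cdot(E^{(t)}_r\times\{1\})\bigr)$. It contributes $(z,w,n)$ to the aggregate of type $t$ and $\varphi$ to the cost.
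- Each exceptional copy has a vector $(\tilde x,u,\varphi)\in E^{(t)}$ and a vector $x$ with $\|x-\tilde x\|_\infty\le\varepsilon$. It contributes $(x,u,1)$ to the aggregate and $\varphi$ to the cost.

Impose the constraints of (♣), total count at most $M$, and total cost at most $\gamma$. This defines a polytope $K$. We ask for a point of $K$ in which all $z$, $n$ and $x$ are integral, which makes $O(\tau sd)$ integer variables.

*Soundness.* Given such a point, apply Lemma 11 to every class with $n>0$. Each exceptional copy is charged $f^{(t)}(\tilde x)\le\varphi$. The result has cost at most $\gamma$.

*Completeness.* Take a solution of $I_M$ of cost at most $\gamma$. By Lemma 6(1), we may assume that it has at most $2^d$ generators per type. In the exact mode, group them by residue.

In the relaxed mode, first apply Lemma 12 to each type with $b_j=(\Pi u_j,f^{(t)}(x_j))$. Here the rows of $\Pi$ form a basis of the row space of the $u$-columns of $W^{(t)}$. The convex combinations in that lemma, applied to the points $(x_j,u_j,f^{(t)}(x_j))$, give the vectors in $E^{(t)}$. The left side of (♣), the counts and the cost are all preserved. Then group the remaining generators by residue.

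*Solving the formulation.* Each factor in the definition of $K$ has an optimization oracle by Lemma 7, and hence a separation oracle. So $K$ has both kinds of oracle, and its vertices have encoding length polynomial in the input and its dimension. Its projection to the integer variables inherits an optimization oracle, and hence a separation oracle.

Lemma 8 now finds an integer point of the projection, if there is one. Linear programming over $K$ lifts it. The oracle cost $2^{O(d^2\log(d+1))}$ is within the claimed bound because $s\ge d$.

Finally, use binary search to find the least feasible $\gamma\in q^{-1}\mathbb Z\cap[-MF,MF]$, taking $F$ integral. ∎

### 3.4 Removing the Boundedness Assumption

**Proposition 14 (Truncation).** *We can compute integers $H$ and $M$ with $2^{O(\tau+d)}|I|^{O(1)}$ bits such that the following holds for every feasible instance.*

- *If $I$ is bounded below, then $\mathrm{OPT}(I_M)=\mathrm{OPT}(I)\ge-H$.*
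- *If $I$ is unbounded below, then $\mathrm{OPT}(I_M)<-H$.*

*Proof.* Call a number or vector *small* if its encoding length is $(2^d|I|)^{O(1)}$. The letter $C$ denotes small positive bounds that may increase between occurrences. All implied exponents are absolute, so these bounds can be computed from $d$ and $|I|$. Costs at small integer points are small. We omit type superscripts.

**Step 1: Bases and rays.** If $P_x$ is unbounded, take $U$ and $\ell$ from Lemma 9. Otherwise take $U=0$ and $\ell=0$. In both cases, the conclusions of Lemma 9 hold on $P_x$ and along recession directions.

Define the *height* $h(p)=\|Ux\|_1$. A recession direction $\rho$ is *flat* if $U\rho_x=0$, and *steep* otherwise. Adding a flat $\rho$ to a generator changes its cost by $\langle\ell,\rho_x\rangle$, which we call the cost of $\rho$.

Given a generator $p$, intersect $P$ with the preimage under $U$ of an orthant containing $Ux$. In this polyhedron, $p$ is a point of norm at most $C$ plus a nonnegative combination of at most $d+k$ small integer recession directions. Separate the integer parts of the coefficients. This writes $p$ as

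- a *base*, meaning a generator of norm at most $C$, plus
- a multiset of *rays*, meaning integer recession directions of norm at most $C$.

Fix this norm bound, so that the sets of bases and rays are fixed. Heights add in the decomposition, so at most $h(p)$ of its rays are steep. Let $p^\circ$ be $p$ with its flat rays removed. Then $\|p^\circ\|_\infty\le C(1+h(p))$.

Write $A(p)=W(p,1)$ and $A(\rho)=W(\rho,0)$. We will apply Farkas' lemma to these columns for generators in a small box. Such generators form finitely many polytopes, one for each $x$, on which the cost is constant. It suffices to use their vertices, which are small. Since there are at most $|I|$ rows, both alternatives of Farkas' lemma have small witnesses.

**Step 2: A small solution.** Fix a set $T$ of types such that some solution uses exactly the types in $T$. Call such solutions *$T$-solutions*.

Take one with at most $2^d$ generators per type, and fix the integer blocks $x_j$ of their bases. Consider the MILP with variables

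- $n_j\in\mathbb Z_{\ge1}$ and $w_j\in\mathbb R^k$ with $(n_jx_j,w_j)\in n_jP$, and
- one recession direction per type in $T$, with integral $x$-block,

subject to the constraints of (♣). It is feasible. Every solution of it gives a $T$-solution: take $n_j$ copies of $(x_j,w_j/n_j)$, and add the recession direction to one copy. Hence there is a small $T$-solution $\lambda^0$. Let $V$ be a small bound on the absolute value of its cost.

**Step 3: Ordering the types.** For $T'\subseteq T$, consider nonnegative real combinations of

- the bases and rays of the types in $T'$, and
- the flat rays of all types in $T$,

whose columns sum to a vector $\le0$. Start with $T'=T$. While some type in $T'$ has total base weight zero in every such combination, remove it from $T'$. Let $t_1,\dots,t_m$ be the removed types in order, and let $T^*$ be the rest.

For a $T$-solution, let $N_i$ and $H_i$ be the count and the total height of type $t_i$. Put

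$$Y_i=1+\sum_{j\le i}(N_j+H_j),\qquad Y=Y_m .$$

When $t_i$ is removed, Farkas' lemma gives a small $\eta_i\ge0$ such that $\langle\eta_i,A(\cdot)\rangle$ is at least 1 on the bases of type $t_i$ and nonnegative on all other columns then allowed. Multiply the constraints of (♣) by $\eta_i$. Only the bases and steep rays of $t_1,\dots,t_{i-1}$ can contribute negatively, so

$$N_i\le C\,Y_{i-1}. \tag{1}$$

For $T'=T^*$, some combination gives positive base weight to every type in $T^*$. We may take it small and integral. Attach the steep rays of each type to one of its bases. The result $\sigma$ consists of small generators and flat rays, contains a generator $p_t$ of every type $t\in T^*$, and has column sum $\le0$.

**Step 4: An improving direction or a dual certificate.** For $\eta\ge0$, define the reduced cost $\bar f=f+\langle\eta,A(\cdot)\rangle$ of generators and flat rays. Suppose that, for some type, flat rays have nonnegative reduced cost, and $\langle\eta,A(\cdot)\rangle\ge-\Lambda$ on all bases and rays. Then Step 1 and Lemma 9 give

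$$\bar f(p)\ \ge\ \bar f(p^\circ)\ \ge\ h(p)^2/C_0-(C_0+\Lambda)(1+h(p)), \tag{2}$$

with a small $C_0$ that does not depend on $\eta$.

Let $C_1$ be a small bound on the cost of $\sigma$, and on the norms and absolute costs of the following points: the bases, the generators of $\sigma$, and these generators plus one ray. Choose a small $C_2\ge C_1$ such that, for $\Lambda=3C_1$, the right side of (2) is nonnegative whenever $\|p^\circ\|_\infty>C_2$.

Apply Farkas' lemma to the generators of norm at most $C_2$ with types in $T^*$, together with the flat rays with types in $T$. One of the following holds.

- **(a)** A small nonnegative integer combination of them has column sum $\le0$ and cost at most $-1$.
- **(b)** There is a small $\eta\ge0$ for which all of them have nonnegative reduced cost.

In case (b), we claim that $\bar f\ge0$ on *all* generators with types in $T^*$. The total reduced cost of $\sigma$ is at most $C_1$ and all its terms are nonnegative, so $\bar f(p_t)\le C_1$. For a ray $\rho$ of type $t$, the inequality $\bar f(p_t+\rho)\ge0$ then gives $\langle\eta,A(\rho)\rangle\ge-3C_1$. For a base $b$, the inequality $\bar f(b)\ge0$ gives $\langle\eta,A(b)\rangle\ge-C_1$.

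Thus (2) holds with $\Lambda=3C_1$. It proves the claim when $\|p^\circ\|_\infty>C_2$. Otherwise $\bar f(p)\ge\bar f(p^\circ)\ge0$ by (b). For the removed types, (2) holds with some small $\Lambda$, because $\eta$ is small.

**Step 5: Bounding the heights in case (b).** Take any $T$-solution of cost at most $V$. By the claim, (2) and the Cauchy–Schwarz inequality,

$$V\ \ge\ \text{cost}\ \ge\ \sum_p\lambda_p\bar f(p)-\langle\eta,c\rangle\ \ge\ \sum_{i=1}^m\frac{H_i^2}{C_0N_i}-CY. \tag{3}$$

Together with (1), this gives $H_i^2\le CY_{i-1}Y$. Hence $Y_i\le C\sqrt{Y_{i-1}Y}$, that is,

$$\frac{Y}{Y_{i-1}}\le C^2\Bigl(\frac Y{Y_i}\Bigr)^2 .$$

Since $Y/Y_m=1$ and $Y_0=1$, we conclude that $Y\le C^{2^{\tau+1}}$.

By (3), the cost is at least $-CY$. The negative terms of $\sum_p\lambda_p\bar f(p)$ total at least $-CY$, so every generator in use has $\bar f(p)\le CY$. By (2), it has $h(p)\le CY$. Choose $H=C^{2^{\tau+2}}$, uniformly over all $T$, so that the cost is at least $-H$ and all heights are at most $H$.

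**Step 6: Choosing $M$.** In case (b), an optimal $T$-solution exists, because costs lie in $q^{-1}\mathbb Z$ and are bounded below. Take one with at most $2^d$ generators $p_j$ per type.

Repeat the MILP of Step 2, now fixing the integer blocks $x_j$ of the points $p_j^\circ$ and allowing only flat recession directions. These blocks have norm at most $C(1+H)$. The cost is the linear function $\sum_jn_jf(x_j)$ plus the costs of the flat directions. The MILP therefore has the same optimum as the $T$-solutions. Its encoding length is $2^{O(\tau+d)}|I|^{O(1)}$, and so is that of some optimal solution.

In case (a), add copies of the improving combination to $\lambda^0$, attaching each flat ray to a generator of its type. The result remains feasible and its cost tends to $-\infty$. After $V+H+1$ copies the cost is below $-H$, and the solution again has size $2^{O(\tau+d)}|I|^{O(1)}$.

Let $M$ bound the coordinates and total counts of all these solutions. The instance is unbounded exactly when case (a) occurs for some $T$. Both assertions follow. ∎

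### 3.5 Finding the Optimal Solution

*Proof of Theorem 1.* Compute $H$ and $M$ by Proposition 14. Add $\|x\|_2^2/(2qdM^3)$ to every cost function, and solve $I_M$ in the exact mode of Proposition 13. The added term totals at most $1/(2q)$, so the result is also optimal for the original costs.

If $I_M$ is infeasible, so is $I$. If the original cost of the result is below $-H$, report unboundedness. Otherwise the result is optimal for $I$.

Within each type, merge generators with equal $x$ by averaging their $u$-blocks. Suppose two remaining generators had congruent $x$-blocks modulo 2. Replacing one copy of each by two copies of their midpoint would strictly decrease the perturbed cost, which is impossible. So at most $2^d$ generators per type remain.

The factor $(\log M)^{O(1)}=2^{O(\tau+d)}|I|^{O(1)}$ is absorbed by the stated running time. ∎

*Proof of Theorem 3.* Apply the relaxed mode of Proposition 13 to $I_M$, with the original costs. Proposition 14 gives the guarantees. Substituting $s=O(dD\log(D/\varepsilon))$ gives the running time. ∎

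## A Applications

### A.1 Exact Feasibility with a Margin

*Proof of Corollary 4.* Set all costs to zero. For $\varepsilon=\frac12,\frac14,\dots$, run Theorem 3 on $I_{-\varepsilon}$ and on $I$. An $\varepsilon$-solution of $I_{-\varepsilon}$ is a solution of $I$, so we stop if the first run returns one. We also stop if the second run reports infeasibility.

Once $\varepsilon<\mu$, either $I_{-\varepsilon}$ is feasible or $I_\varepsilon$ is infeasible. In the first case the first run returns an $\varepsilon$-solution. In the second case $I$ has no $\varepsilon$-solution, so the second run reports infeasibility. ∎

Feasibility of $I_\delta$ is monotone in $\delta$. Hence, for every instance $I$ and every $n\ge2$, all but at most two of $I_{1/n},I_{2/n},\dots,I_1$ have margin at least $1/n$. A budget on affine costs is an aggregate constraint, so the corollary covers it too.

### A.2 Makespan and Vector Bin Packing

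Scale the processing times $p^{(t)}\in\mathbb Q_{\ge0}^d$ to integers, and let $a$ be the vector of job multiplicities. For an integer target $T$, use

$$P^{(t)}=\{x:0\le x\le a,\ \langle p^{(t)},x\rangle\le T\}.$$

Prescribe the machine counts and the total aggregate $a$, and apply Theorem 3 with precision $\varepsilon/(2d)$.

An exceptional copy is an integer vector at distance less than 1 from a nonnegative vector, so it is a valid configuration. Its load is at most $T+\varepsilon p_{\max}$. Binary search finds a $T$ for which a schedule is returned and either $T=0$ or $T-1$ is certified infeasible. Thus $T\le\mathrm{OPT}$, which proves the claim of Section 1.2.

The same formulation with unit costs applies to vector bin packing with $d$ item types and any number of resources. It packs all items into at most $\mathrm{OPT}$ bins in time $(2d/\varepsilon)^{O(d^3\log(d+1))}|I|^{O(1)}$. At most $d+2$ bins overflow. In each resource, the overflow is at most $\varepsilon$ times the largest item size.

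## B Omitted Proofs

### B.1 Integer Feasibility with a Separation Oracle

*Proof of Lemma 8.* We use a determinant barrier, in the spirit of volumetric cutting planes [Vai96]. Assume that $R$ is a positive integer.

An answer $a$ to a query $z$ defines the *cut* $\sigma(y)=\langle a,z-y\rangle$. It vanishes at $z$ and is at least 1 on $K\cap\mathbb Z^n$. If $a=0$, then $K$ is empty and we stop. The functions $R+1-y_i$ also count as cuts.

A *frame* $B$ is a set of $n$ cuts with independent linear parts. Let $\det B$ be the determinant of these parts, and define

$$\beta_B(y)=\sum_{\sigma\in B}\ln\sigma(y)-\ln|\det B|$$

if all cuts of $B$ are at least 1 at $y$. Otherwise put $\beta_B(y)=-\infty$.

Let $\delta=c/n^2$ for a sufficiently small rational constant $c>0$. Replace $\ln$ by a minimum of polynomially many rational approximations to its tangents. This gives a concave polyhedral function $b_B$ within $\delta$ of $\beta_B$ on the box. A condition $b_B(y)\ge v$ is then an explicit linear system with additional continuous variables.

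We maintain a number $v$ and a family $\mathcal F$ of at most $2^n$ frames. The invariant is that no integer point of the box satisfies $b_B\ge v$ for all $B\in\mathcal F$. Initially $\mathcal F$ consists of the frame $\{R+1-y_i\}_i$, and $v=\lceil n\ln(2R+1)\rceil+1$.

A *phase* starts with $\mathcal G=\mathcal F$ and repeats these steps.

1. Use Luo's algorithm to find an integer point $z$ of the box with $b_B(z)\ge v-\delta$ for all $B\in\mathcal G$. If there is none, end the phase.
2. Query $z$, and stop if $z\in K$.
3. Otherwise, add to $\mathcal G$ every frame obtained from a frame of $\mathcal F$ by replacing one cut with the new cut.

At the end of the phase, delete frames from $\mathcal G$ as long as the system in step 1 stays infeasible. By Doignon's theorem [Doi73], the Helly number of $\mathbb Z^n$ is $2^n$, so at most $2^n$ frames remain. They form the new $\mathcal F$, and $v$ decreases by $\delta$.

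We claim that no two queries of a phase are congruent modulo 2. Suppose that $z$ and a later query $z'$ are. Their midpoint $y$ is integral, so some $B\in\mathcal F$ has $b_B(y)<v$. Hence

$$\beta_B(y)<v+\delta,\qquad \beta_B(z),\ \beta_B(z')\ge v-2\delta .$$

Let $s_i$ and $s_i'$ be the values of the cuts of $B$ at $z$ and $z'$. Then

$$\sum_i\ln\frac{s_i+s'_i}{2\sqrt{s_is'_i}}<3\delta .$$

Every term is nonnegative, so $|s_i-s_i'|=O(\sqrt\delta)\,s_i'$. Concavity also gives $\beta_B(z')\le v+4\delta$.

Let $\sigma$ be the cut obtained at $z$. Express its linear part in the frame $B$, with coefficients $\mu_i$, and choose $j$ maximizing $|\mu_j|s_j'$. Then

$$\sigma(z')=\sum_i\mu_i(s_i'-s_i)\le O(n\sqrt\delta)\,|\mu_j|\,s_j' .$$

Replacing the $j$-th cut of $B$ by $\sigma$ gives a frame $B'$ with $|\det B'|=|\mu_j||\det B|$. This frame belonged to $\mathcal G$ when $z'$ was chosen, so $\beta_{B'}(z')\ge v-2\delta$. But for small $c$,

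$$\beta_{B'}(z')=\beta_B(z')+\ln\frac{\sigma(z')}{|\mu_j|s'_j}\le v+4\delta+\ln O(n\sqrt\delta)<v-2\delta,$$

a contradiction. Thus a phase makes at most $2^n$ queries, and $|\mathcal G|=2^{O(n)}$.

Every point of $K\cap\mathbb Z^n$ satisfies $\beta_B\ge-\ln(n!R^n)$ for every frame. Once $v<-\ln(n!R^n)-1$, the invariant shows that no such point exists. This happens after polynomially many phases. ∎

### B.2 Lower Bounds

*Proof of Proposition 5.* Under ETH, Exact Cover with $n$ nonempty sets and $m=O(n)$ elements has no $2^{o(n)}$-time algorithm. This follows from the sparsification lemma [IPZ01] and the standard linear-size reduction. By repeating sets, assume $n=\tau2^h$. Index the sets of each type by $v\in\{0,1\}^h$.

We use the gadget of [KLM+24]. For integer data vectors $a_v$ with entries in $[0,\Gamma]$, let

$$P=\bigl\{(x,\xi):x\in[0,1]^h,\ \ \|\xi-a_v\|_\infty\le\Gamma\|x-v\|_1\ \text{ for all }v\bigr\}.$$

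The function $\|x-v\|_1$ is affine on the cube, so $P$ is an explicit polytope. Its points with integral $x$ are exactly the pairs $(v,a_v)$. An exceptional copy has $x=v$ for some $v$, and $\|\xi-a_v\|_\infty\le(\Gamma h+1)\varepsilon$.

*Integer data.* Number the elements $0,\dots,m-1$. Encode a set $X$ by $\bigl(\sum_{i\in X}2^i,\ |X|\bigr)$ in two integer coordinates, and require the total $(2^m-1,m)$. The only way to write $2^m-1$ as a sum of $m$ powers of two is its binary expansion. So solutions correspond to exact covers.

Here $d=h+2$, $k=0$ and $\tau2^d=4n$, which proves part 1. For $\tau=1$ and a suitable $\varepsilon=2^{-O(n)}$, every $\varepsilon$-solution is a solution. Since $d=O(\log n)$, this proves part 2 for $k=0$.

*Continuous data.* Take $\tau=1$. Encode each set by its incidence vector in $m$ continuous coordinates, and require the all-ones total. Now $\Gamma=1$, $d=h$ and $\bar k=m$. For $\varepsilon=1/(2D(h+1))=2^{-O(d)}$, the exceptional copies contribute total error below 1 in each coordinate. The incidence vectors and the target are integral, so every $\varepsilon$-solution yields an exact cover. Since $(\bar k+1)\log(1/\varepsilon)=O(n\log n)$, the remaining assertion follows. ∎
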